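# On the Choice of Loss in Performance Estimation for Automatic Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

In automatic algorithm configuration (AAC), a configuration is evaluated by averaging $N$ runs on $K$ training instances. Spreading the runs evenly is known to minimize the variance in every scenario. This paper asks what happens when the error is measured by another loss. It first proves that a universal best allocation exists exactly for mixtures of squared and linear-exponential losses. It then determines the worst-case price of the even allocation, up to constants, for every symmetric convex loss of moderate growth. The price is bounded by one absolute constant for all losses that grow at least quadratically, but it has order $\sqrt K$ for absolute error. For absolute error, the smallest price of any allocation has order $K^{1/4}$, and it is attained by using only about $\sqrt K$ instances. For the uniform error over $m$ configurations, the price of the even allocation is $\min\{K,\sqrt{Km}\}$ up to a logarithmic factor.

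## 1 Introduction

Configurators such as ParamILS (Hutter et al. 2009) and irace (López-Ibáñez et al. 2016) judge a parameter configuration by its average utility over a list of runs. Each run combines a training instance with a random seed. Since runs are expensive, it matters how they are divided among the instances.

Birattari (2004) showed that one run per instance minimizes the variance when instances are unlimited. Liu, Tang, Lei and Yao (2019) treated a finite training set. They proved that the even allocation minimizes the variance in every scenario, and called the resulting estimator *universal best*. They also showed that it minimizes their upper bound on the uniform estimation error. Schede et al. (2022) survey these results. Recent allocation methods for language model evaluation also use variance as their criterion (arXiv:2612.33988; arXiv:2612.43785).

Variance, however, is often not the reported quantity. The experiments of Liu et al., for example, report mean and maximal errors. The distinction matters already for $N=K=2$. Suppose that half of all instances always give utility $1/2$, and the others give $0$ or $1$ with equal probability. One run on each of two instances has expected absolute error $3/16$. Two runs on one instance have expected absolute error $1/8$. For which losses, then, is the even allocation best, and how far from best is it for the others?

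The closest results come from the theory of dependent sums. Tong (1989) compared product moments under different group sizes, which covers exponential losses. Convex losses are covered for deterministic algorithms by Marshall and Proschan (1965), and for stochastically ordered instances by Bäuerle (1997) and Bäuerle and Müller (1998). All of these are sufficient conditions. De la Peña (1990) compared martingales with sums of independent copies of their increments. His comparison goes in the direction needed here for polynomially growing convex functions of the squared error, with a constant depending on the loss.

The first contribution of this paper is a pair of necessary and sufficient conditions. Theorem 1 identifies all losses that admit a universal best allocation. Among losses of subexponential growth, only the quadratic ones do. Theorem 2 identifies all families of utility distributions for which the even allocation is best under every convex loss.

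The second and main contribution is quantitative. Theorem 3 expresses the price of the even allocation through a simple index of the loss. Its upper bound has an absolute constant and needs no growth condition. Such a bound is impossible for general martingales: if one randomly placed increment is $\pm1$ and the other $K-1$ vanish, the sum is $\pm1$, while independent copies can sum to $K$. Theorem 4 finds the optimal replacement for the even allocation under $|x|^p$ with $1\le p<2$. Theorem 5 treats the uniform estimation error.

## 2 Run Allocation Problem

We use the model of Liu et al. (2019). Until Section 4.3 the configuration is fixed and omitted from the notation.

A *scenario* consists of an instance distribution $\mathcal D$, a seed distribution $\mathcal G$ and a bounded measurable utility $f(z,v)$. Let $P_z$ be the law of $f(z,v)$ for $v\sim\mathcal G$, let $u_z$ be its mean, and let $u=\mathbb E_{z\sim\mathcal D}u_z$. The range of $f$ is not fixed in advance. For power losses, rescaling shows that restricting it to $[0,1]$ changes nothing.

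The instances $z_1,\dots,z_K\sim\mathcal D$ and the seeds $v_{ij}\sim\mathcal G$ are all independent. Since $N$ runs use at most $N$ instances, we assume $2\le K\le N$.

**Definition 1 (Allocation and Risk).** An allocation is a vector $n=(n_1,\dots,n_K)$ of nonnegative integers with sum $N$. Its error, and its risk under a loss $\varphi$, are
$$\Delta(n)=\frac1N\sum_{i=1}^K\sum_{j=1}^{n_i}f(z_i,v_{ij})-u,\qquad \mathcal R_\varphi(n)=\mathbb E\,\varphi(\Delta(n)).$$
An allocation is *universal best* for $\varphi$ if it minimizes $\mathcal R_\varphi$ in every scenario.

The order of the entries does not affect the risk. The *even allocation* $n^*$ has all entries in $\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$. In particular, $N/(2K)\le n_i^*\le 2N/K$.

**Definition 2 (Price).** For an even convex loss $\varphi$, the price $\Pi_\varphi(n)$ is the infimum of all $c>0$ such that
$$\mathbb E\,\varphi(\Delta(n)/c)\le \mathbb E\,\varphi(\Delta(n'))$$
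for every scenario and every allocation $n'$.

For $\varphi(x)=|x|^p$ we write $\Pi_p$. This is the worst-case ratio of the $L^p$ error of $n$ to that of the best allocation for the scenario. Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

## 3 Universal Best Allocations

For $t\ne0$ let
$$\ell_t(x)=\frac{e^{tx}-1-tx}{t^2},$$
and let $\ell_0(x)=x^2/2$. These are the linear-exponential (LINEX) losses (Zellner 1986). We need one classical result.

**Lemma 1 (Widder 1934).** Let $g:\mathbb R\to\mathbb R$ be continuous, and suppose $\sum_{i,j}c_ic_jg(x_i+x_j)\ge0$ for all finite real sequences $(c_i)$ and $(x_i)$. Then there is a unique finite nonnegative measure $\rho$ such that $g(x)=\int e^{tx}\,d\rho(t)$ for all $x$.

**Theorem 1.** Fix any $2\le K\le N$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous and not concave. The following are equivalent.

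(a) Some allocation is universal best for $\varphi$.

(b) The even allocation is universal best for $\varphi$.

(c) There are $a,b\in\mathbb R$ and a nonnegative measure $\rho$, with all exponential moments finite, such that
$$\varphi(x)=a+bx+\int\ell_t(x)\,d\rho(t).$$

*Proof.* The implication (c)⇒(b) is the product-moment argument of Tong (1989). With $w(z)=\mathbb E_v\,e^{t(f(z,v)-u)/N}$,
$$\mathbb E\,e^{t\Delta(n)}=\prod_{i=1}^K\mathbb E\,w(z)^{n_i}.\tag{1}$$
By Hölder's inequality, $r\mapsto\ln\mathbb E\,w^r$ is convex, so $n^*$ minimizes (1). Since $\mathbb E\Delta(n)=0$, it minimizes the risk under $\ell_t$ for $t\neq0$, and by continuity for $t=0$. Integration over $t$ gives (b). Clearly (b) implies (a).

Now let $n^\circ$ be universal best. Take finitely supported probability measures $\nu_+,\nu_-$, and put $\nu=\nu_+-\nu_-$. Consider two equally likely instances on which $f/N$ has the laws
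$$(1-\eta)\delta_0+\eta\nu_\pm=\bar P\pm\eta\nu/2.$$
Write $\kappa(n)=\sum_i\binom{n_i}2$. The law of the estimate is the convolution over $i$ of the measures
$$\tfrac12(\bar P+\eta\nu/2)^{*n_i}+\tfrac12(\bar P-\eta\nu/2)^{*n_i}.$$
As $\eta\to0$, this law equals $\bar P^{*N}+\frac{\eta^2}4\kappa(n)\,\nu*\nu+O(\eta^3)$ in total variation. Its support lies in a fixed finite set, and $u\to0$. Hence, for every $n$,
$$0\le\lim_{\eta\to0}\frac{\mathcal R_\varphi(n)-\mathcal R_\varphi(n^\circ)}{\eta^2}=\frac{\kappa(n)-\kappa(n^\circ)}4\int\varphi\,d(\nu*\nu).$$
Because $\varphi$ is continuous and not concave, the integral is positive for some $\nu=\delta_x-\delta_y$. So $n^\circ$ minimizes $\kappa$, which means that it is even. Taking $n=(N,0,\dots,0)$ now gives
$$\int\varphi\,d(\nu*\nu)\ge0.\tag{2}$$
By scaling, (2) holds for every finitely supported signed measure $\nu$ of total mass zero.

The passage from (2) to (c) is a representation of Lévy–Khintchine type (see Berg, Christensen and Ressel 1984), which we derive from Lemma 1. Let
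$$g_h(x)=\varphi(x+h)-2\varphi(x)+\varphi(x-h).$$
Apply (2) to $\nu=(\sum_ic_i\delta_{x_i})*(\delta_{h/2}-\delta_{-h/2})$. Lemma 1 then gives $g_h(x)=\int e^{tx}d\rho_h(t)$.

Put $\omega_h(t)=(2\cosh(ht)-2)/t^2$, with $\omega_h(0)=h^2$. For $h=1/j$ with $j$ a positive integer,
$$g_1(x)=\sum_{|l|<j}(j-|l|)\,g_h(x+lh),\qquad\sum_{|l|<j}(j-|l|)\,e^{lht}=\frac{\omega_1(t)}{\omega_h(t)}.$$
By uniqueness in Lemma 1, the measure $\rho=\rho_h/\omega_h$ does not depend on $j$. Its exponential moments are finite because $\omega_1\ge1$.

The second difference of $\ell_t$ with step $h$ is $\omega_h(t)e^{tx}$. Thus $\varphi-\int\ell_t\,d\rho(t)$ has vanishing second differences for every step $1/j$. It is therefore affine on the rationals, and by continuity on $\mathbb R$. ∎

If $\rho$ has any mass outside $0$, the loss in (c) grows exponentially in at least one direction. This gives the following.

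**Corollary 1.** A continuous non-concave loss with $|\varphi(x)|\le e^{o(|x|)}$ admits a universal best allocation if and only if it is a quadratic polynomial. In particular, $|x|^p$ with $p>0$ admits one only for $p=2$.

One may restrict the scenarios instead of the losses. Write $F_P$ for the distribution function of $P$.

**Theorem 2.** Let $\mathcal P$ be a family of distributions on a bounded interval. The following are equivalent.

(a) The even allocation minimizes the risk for all $N$ and $K$, all convex losses, and all scenarios in which every $P_z$ belongs to $\mathcal P$.

(b) For all $P,Q\in\mathcal P$, the function $h=F_P-F_Q$ satisfies $h*h\ge0$.

*Proof.* For $g\in C^2$, two integrations by parts give
$$\int g\,d(P-Q)^{*2}=\int g''(x)\,(h*h)(x)\,dx.\tag{3}$$

Assume (b). Move one run from an instance with $a$ runs to an instance with $b\le a-2$ runs. Let $P,Q$ be the random utility laws of these instances. They are exchangeable. Writing convolution as a product, the old law of their total utility minus the new law is therefore
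$$\tfrac12\,\mathbb E\big[P^aQ^b+P^bQ^a-P^{a-1}Q^{b+1}-P^{b+1}Q^{a-1}\big]=\tfrac12\,\mathbb E\Big[(P-Q)^2\sum_{l=b}^{a-2}P^lQ^{a+b-2-l}\Big].$$
Translates of convex functions are convex. By (3) and smoothing, the move does not increase any convex risk. Repeating such moves leads to $n^*$.

Conversely, let $N=K=2$ and let $P,Q$ be equally likely. Then $\mathcal R_\varphi(2,0)-\mathcal R_\varphi(1,1)$ is one quarter of (3), with $g(x)=\varphi(x/2-u)$. Here $g''$ can be any nonnegative continuous function. Since $h*h$ is continuous, (a) forces $h*h\ge0$. ∎

Condition (b) holds whenever $h$ has constant sign. This recovers the known stochastically ordered case, which includes deterministic algorithms and $\{0,1\}$-valued utilities. The condition is strictly weaker than stochastic ordering. For example, let $h$ be proportional to $1,2,-1,2,1$ on five consecutive unit intervals and zero elsewhere. Then $h*h$ is piecewise linear, with interior node values proportional to $1,4,2,0,11,0,2,4,1$.

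## 4 Bounds on the Price of an Allocation

Theorem 1 does not say whether the even allocation fails slightly or badly. To decide this, we first reduce to a comparison of two randomly signed sums, and then compare their tails.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of everything else. We use Khintchine's inequalities in the form
$$\tfrac12\Big(\sum a_j^2\Big)^{1/2}\le\Big\|\sum\varepsilon_ja_j\Big\|_q\le\Big(q\sum a_j^2\Big)^{1/2},\qquad q\ge1.\tag{4}$$

Write $U\preceq V$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for every even convex $\varphi$. Every conditional expectation $U$ of $V$ satisfies $U\preceq V$. By convexity, $U\preceq aV$ and $U'\preceq bV$ with $a,b>0$ imply $U+U'\preceq(a+b)V$, whatever the joint law of $U$ and $U'$.

Put $\mu_i=u_{z_i}-u$ and $X_{ij}=f(z_i,v_{ij})-u_{z_i}$. The total error splits into an across-instance part and a within-instance part:
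$$S(n):=N\Delta(n)=B(n)+W(n),\qquad B(n)=\sum_in_i\mu_i,\qquad W(n)=\sum_i\sum_{j\le n_i}X_{ij}.$$

Let $s=\lfloor(N/K+1)/2\rfloor$. A *batch* is a set of $s$ runs on one instance. Every allocation $n$ contains $K$ disjoint batches, because
$$\sum_i\lfloor n_i/s\rfloor\ge\frac{N-K(s-1)}s\ge K.$$
Fix such batches, and let $Y_1,\dots,Y_K$ be the sums of the $X_{ij}$ over them. These sums have a common law. Given the instances, they are independent and centered. Let $Y_1',\dots,Y_K'$ be i.i.d. with the same law, and set
$$T=\sum_{j=1}^K\varepsilon_jY_j,\qquad T'=\sum_{j=1}^K\varepsilon_jY_j'.$$

**Lemma 2.** For every allocation $n$, and also for vector-valued utilities,
$$\frac NK\sum_{i=1}^K\mu_i\preceq S(n),\qquad B(n^*)\preceq2S(n),\qquad W(n^*)\preceq6T',\qquad T\preceq4S(n).$$

*Proof.* Conditioning on the instances gives $B(n)\preceq S(n)$, and hence $W(n)\preceq2S(n)$. Averaging $B(n)$ over permutations of the instances gives the first claim.

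Suppose $\mu$ is centered and independent of $U$. Then $t\mapsto\mathbb E\varphi(U+t\mu)$ is convex and minimized at $0$, so it is nondecreasing for $t\ge0$. Raising each coefficient $n_i^*$ to $2N/K$ gives the second claim.

Next, $n_i^*\le2s+1\le3s$. So $W(n^*)$ is a conditional expectation of $\sum_i\sum_{j\le3s}X_{ij}$. This is a sum of three variables, each distributed as $\sum_jY_j'$. Standard symmetrization gives $\sum_jY_j'\preceq2T'$, and the third claim follows.

Finally, fix the signs. Then $T$ is the difference of two subsums of $W(n)$, each of which is a conditional expectation of $W(n)$. Hence $T\preceq2W(n)\preceq4S(n)$. ∎

It remains to bound $T'$ in terms of $T$. Identity (1) does not suffice, since rare instances can dominate the exponential moments of $T$. The next lemma works with truncated information instead. Truncation followed by an exponential bound is familiar for independent sums (Hitczenko and Montgomery-Smith 2001), and the grouping of small terms follows Montgomery-Smith (1990). The dependence is handled by applying Theorem 2 at each scale.

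Write $A_j=|Y_j|$ and $Q=\sum_jA_j^2$.

**Lemma 3.** Let $t>0$ and $0<\delta\le e^{-4}$. Suppose that
$$\mathbb P(|T|\ge t)\le\delta,\qquad\mathbb E\big[\min\{Q/t^2,K\}\,\mathbf 1_{\{Q>t^2\}}\big]\le\delta.$$
Then
$$\mathbb P(|T'|>30t)\le K\,\mathbb P(A_1>t)+2\delta^2.$$

*Proof.* Rescale so that $t=1$. Absorbing signs, write $T=\sum_j\varepsilon_jA_j$. Let $k\ge1$ be the power of two with $e^{-8k}<\delta\le e^{-4k}$.

Put $Q_1=\sum_j\min\{A_j,1\}^2$. Since $Q_1\le\min\{Q,K\}$, every event $F$ satisfies
$$\mathbb E[Q_1\mathbf 1_F]\le\mathbb P(F)+\delta.\tag{5}$$

*Small terms.* Let $Q_0=\sum_jA_j^2\mathbf 1_{\{A_j\le1/k\}}$. Condition on values $(A_j)$ with $Q_0\ge5/k$. We can greedily form $k$ disjoint groups of indices, each with sum of squares in $[4/k^2,5/k^2]$.

The signed sum $G$ of a group satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(G\ge1/k)\ge3/32>1/11$. The ungrouped terms have a nonnegative sum with probability at least $1/2$. Counting both signs of $T$, we get $|T|\ge1$ with conditional probability at least $11^{-k}$.

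Hence $\mathbb P(Q_0\ge5/k)\le11^k\delta$. Since $Q_0\le Q_1$, inequality (5) yields
$$K\,\mathbb E\big[A_1^2\mathbf 1_{\{A_1\le1/k\}}\big]=\mathbb EQ_0\le\frac5k+(11^k+1)\delta\le\frac6k.\tag{6}$$

*Intermediate terms.* Let $l$ be a power of two with $2\le l\le\min\{k,K\}$. Put $M=\#\{j:A_j>1/l\}$ and $\pi_l=\mathbb P(A_1>1/l)$.

If $M\ge l$, then $|T|\ge1$ with conditional probability at least $2^{-l}$. Thus $\mathbb P(M\ge l)\le2^l\delta$. Since $M\le l^2Q_1$, inequality (5) gives
$$\mathbb E(M-l+1)_+\le l^2(2^l+1)\delta\le5^l\delta.$$

Regard each batch as a single run with utility $\mathbf 1_{\{A_j>1/l\}}$. This utility is $\{0,1\}$-valued, so Theorem 2 applies with $K$ runs and $K$ instances. For $M'\sim\mathrm{Bin}(K,\pi_l)$ it gives
$$\mathbb E(M-l+1)_+\ge\mathbb E(M'-l+1)_+\ge\mathbb P(M'\ge l)\ge\big(1-e^{-K\pi_l/(2l)}\big)^l.$$
The last step asks for a success in each of $l$ disjoint groups of $\lfloor K/l\rfloor$ trials. It follows that $1-e^{-K\pi_l/(2l)}\le5e^{-4k/l}<1/2$, and therefore
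$$K\pi_l\le20\,l\,e^{-4k/l}.\tag{7}$$

*The independent sum.* Except with probability at most $K\mathbb P(A_1>1)$, all $|Y_j'|$ are at most $1$. The terms with $|Y_j'|\le2/K$ contribute at most $2$ to $|T'|$. Let $T''$ be the signed sum of the terms with $2/K<|Y_j'|\le1$.

Any value in this range that exceeds $1/k$ lies in $(1/l,2/l]$ for one of the $l$ considered above. Also, $\cosh y-1\le y^2$ for $|y|\le1$. Independence, (6) and (7) now give
$$\ln\mathbb E\,e^{kT''}\le K\,\mathbb E\big[(\cosh(kA_1)-1)\mathbf 1_{\{2/K<A_1\le1\}}\big]\le6k+\sum_l20\,l\,e^{-2k/l}\le12k.$$
Here we used $\sum_ll\le2k$ and $e^{-2k/l}\le e^{-2}$. Thus $\mathbb P(|T''|>28)\le2e^{-16k}\le2\delta^2$. ∎

### 4.1 On General Convex Losses

Let $\varphi$ be even and convex, with $\varphi(0)=0$ and $\varphi(x)>0$ for $x\ne0$.

**Definition 3 (Index of a Loss).** The index $\Gamma_\varphi(K)$ is the smallest $\Gamma>0$ such that
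$$k\,\varphi(x)\le\varphi(\Gamma\sqrt k\,x)\qquad\text{for all }x>0\text{ and all real }k\in[1,K].$$

The index measures how far $\varphi$ falls short of quadratic growth. Convexity gives $1\le\Gamma_\varphi(K)\le\sqrt K$. The index equals $1$ whenever $\varphi(x)/x^2$ is nondecreasing on $(0,\infty)$.

**Theorem 3.** For every such $\varphi$ and all $2\le K\le N$,
$$\Pi_\varphi(n^*)\le C\,\Gamma_\varphi(K).$$
Suppose also that $\varphi$ has moderate growth, meaning that for some $q\ge1$ we have $\varphi(\lambda x)\le\lambda^q\varphi(x)$ for all $\lambda\ge1$ and all $x$. Then
$$\Pi_\varphi(n^*)\ge\frac{\Gamma_\varphi(K)}{16\sqrt q}.$$

*Proof.* Write $\Gamma=\Gamma_\varphi(K)$.

*Upper bound.* Fix a scenario and an allocation $n$. Definition 3 implies
$$\min\{y^2/t^2,K\}\,\varphi(t)\le\varphi(\Gamma y)\qquad\text{for }0<t\le y.\tag{8}$$
Let $J=\mathbb E\varphi(2\Gamma T)$. If $J=0$, then $T=T'=0$ almost surely and (9) below is trivial. Assume $J>0$.

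By (4) and Jensen's inequality over the signs, $\mathbb E\varphi(\Gamma\sqrt Q)\le J$. Markov's inequality and (8) then show that Lemma 3 applies with $\delta=J/\varphi(t)$ whenever $\varphi(t)\ge e^4J$.

Taking $t=A_j$ and $y=\sqrt Q$ in (8) gives, for $A_j>0$,
$$\varphi(A_j)\le\Big(\frac{A_j^2}Q+\frac1K\Big)\varphi(\Gamma\sqrt Q).$$
Summing over $j$ gives $K\,\mathbb E\varphi(A_1)\le2J$. Therefore
$$\begin{aligned}
\mathbb E\varphi(T'/30)&=\int_0^\infty\mathbb P(|T'|>30t)\,d\varphi(t)\\
&\le e^4J+K\,\mathbb E\varphi(A_1)+\int_{e^4J}^\infty\frac{2J^2}{y^2}\,dy\\
&\le57J\le\mathbb E\varphi(114\,\Gamma T).
\end{aligned}$$
The losses $\varphi(a\,\cdot)$ all have the same index, so
$$\mathbb E\varphi(aT')\le\mathbb E\varphi(3420\,a\Gamma T)\qquad\text{for all }a>0.\tag{9}$$
By convexity, Lemma 2 and (9),
$$\begin{aligned}
\mathbb E\varphi\Big(\frac{\Delta(n^*)}c\Big)&\le\frac12\mathbb E\varphi\Big(\frac{2B(n^*)}{cN}\Big)+\frac12\mathbb E\varphi\Big(\frac{2W(n^*)}{cN}\Big)\\
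&\le\frac12\mathbb E\varphi\Big(\frac{4\Delta(n)}c\Big)+\frac12\mathbb E\varphi\Big(\frac{48\cdot3420\,\Gamma\Delta(n)}c\Big).
\end{aligned}$$
Taking $c=48\cdot3420\,\Gamma$ proves the upper bound.

*Lower bound.* We use the following *rare-noise scenario*. An instance is noisy with probability $\eta$. On a noisy instance the utility is $\pm Nb$ with equal probability, where $b>0$. On all other instances it is $0$. With $H_r=\varepsilon_1+\dots+\varepsilon_r$,
$$\lim_{\eta\to0}\eta^{-1}\,\mathbb E\varphi(\Delta(n)/c)=\sum_i\mathbb E\varphi(bH_{n_i}/c).\tag{10}$$
Moreover, for $r\ge1$,
$$\varphi(b\sqrt r/2)\le\mathbb E\varphi(bH_r)\le2\varphi(b\sqrt{qr}).$$
The left inequality follows from (4) and Jensen's inequality. The right one follows from (4) and $\varphi(x)\le\varphi(y)(1+|x/y|^q)$, with $y=b\sqrt{qr}$.

Fix $c>\Pi_\varphi(n^*)$ and $k\in[1,K]$. Compare $n^*$ with the allocation spread evenly over $\lceil K/k\rceil$ instances. That allocation uses at most $2K/k$ instances, with at most $2kN/K$ runs on each. By (10),
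$$K\,\varphi\Big(\frac b{2c}\sqrt{\frac N{2K}}\Big)\le\frac{4K}k\,\varphi\Big(b\sqrt{\frac{2qkN}K}\Big).$$
Since $b$ is arbitrary, every $x>0$ satisfies
$$k\varphi(x)\le4\varphi(4c\sqrt{qk}\,x)\le\varphi(16c\sqrt{qk}\,x).$$
Hence $\Gamma\le16c\sqrt q$. ∎

**Corollary 2.** The following hold with absolute constants.

(a) $\Pi_p(n^*)=\Theta(K^{1/p-1/2})$ for $1\le p\le2$, and $1\le\Pi_p(n^*)\le C$ for all $p\ge2$.

(b) For every scenario, every allocation $n$ and every nondecreasing convex $\psi:[0,\infty)\to\mathbb R$,
$$\mathbb E\,\psi\big(\Delta(n^*)^2\big)\le\mathbb E\,\psi\big(C\Delta(n)^2\big).$$

*Proof.* The index of $|x|^p$ is $\max\{1,K^{1/p-1/2}\}$, which gives (a). For (b), the loss $\psi(x^2)-\psi(0)+\eta x^2$ and all its dilations have index $1$. Apply Theorem 3 and let $\eta\to0$. ∎

### 4.2 On Power Losses with Exponent below Two

For $p<2$ the price of the even allocation is unbounded in $K$. Leaving most of the training set unused reduces it by a polynomial factor.

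**Theorem 4.** Let $1\le p<2$. Every allocation $n$ satisfies
$$\Pi_p(n)\ge\tfrac13K^{(2-p)/4}.$$
The allocation spread evenly over $\lceil K^{p/2}\rceil$ instances has price at most $CK^{(2-p)/4}$.

*Proof.* *Lower bound.* Put $w_i=n_i/N$ and $\Pi=\Pi_p(n)$. First let the utility be a uniform sign determined by the instance. Comparing $n$ with $n^*$ and using (4) gives $\sum_iw_i^2\le8\Pi^2/K$.

Next compare $n$ with $(N,0,\dots,0)$ in the rare-noise scenario. By (10), (4) and $\mathbb E|H_N|^p\le N^{p/2}$, we get $\sum_iw_i^{p/2}\le(2\Pi)^p$. Hölder's inequality now yields
$$1=\Big(\sum_iw_i\Big)^{4-p}\le\Big(\sum_iw_i^2\Big)^{2-p}\Big(\sum_iw_i^{p/2}\Big)^2\le\frac{32\,\Pi^4}{K^{2-p}}.$$

*Upper bound.* Let $n^{(k)}$ be spread evenly over the first $k$ instances, and let $n$ be arbitrary. We use two standard facts. First, for independent centered $\xi_j$ and $p\in[1,2]$, the norms $\|\sum\xi_j\|_p$ and $\|(\sum\xi_j^2)^{1/2}\|_p$ agree up to absolute constants (Marcinkiewicz–Zygmund). Second, for exchangeable $\xi_1,\dots,\xi_b$ and $a\le b$,
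$$\mathbb E\Big(\sum_{j\le a}\xi_j^2\Big)^{p/2}\le\Big(\frac ab\Big)^{p/2}\mathbb E\Big(\sum_{j\le b}\xi_j^2\Big)^{p/2}.\tag{11}$$
This follows from Jensen's inequality conditionally on the larger sum.

Raising coefficients as in Lemma 2 and applying these facts gives
$$\|B(n^{(k)})\|_p\le\frac{2N}k\Big\|\sum_{i\le k}\mu_i\Big\|_p\le C\sqrt{\frac Kk}\,\Big\|\frac NK\sum_{i\le K}\mu_i\Big\|_p\le C\sqrt{\frac Kk}\,\|S(n)\|_p.$$

For the within-instance part, let $V(n)=\sum_i\sum_{j\le n_i}X_{ij}^2$, and let $V_N=V(N,0,\dots,0)$. For $t>0$ put $w=\mathbb E[e^{-tX_{11}^2}\mid z_1]$. Lyapunov's inequality gives
$$\mathbb E\,e^{-tV(n)}=\prod_i\mathbb E\,w^{n_i}\le\mathbb E\,w^N=\mathbb E\,e^{-tV_N}.$$
The function $x^{p/2}$ is a positive multiple of $\int_0^\infty(1-e^{-tx})t^{-1-p/2}dt$. Hence $\mathbb EV_N^{p/2}\le\mathbb EV(n)^{p/2}$. By subadditivity of $x^{p/2}$ and (11),
$$\mathbb EV(n^{(k)})^{p/2}\le\sum_{i\le k}\big(n_i^{(k)}/N\big)^{p/2}\,\mathbb EV_N^{p/2}\le k^{1-p/2}\,\mathbb EV(n)^{p/2}.$$
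Apply the Marcinkiewicz–Zygmund inequality conditionally on the instances. Since $W(n)\preceq2S(n)$, this gives $\|W(n^{(k)})\|_p\le Ck^{1/p-1/2}\|S(n)\|_p$. Therefore
$$\Pi_p(n^{(k)})\le C\big(\sqrt{K/k}+k^{1/p-1/2}\big).$$
Take $k=\lceil K^{p/2}\rceil$. ∎

### 4.3 On the Uniform Estimation Error

Now let $m$ configurations be evaluated on the same list of instances and seeds. Then $f$ and $\Delta(n)$ take values in $\mathbb R^m$. Let $\Pi^{(m)}$ be the price under the loss $\|x\|_\infty$. The lower bound below also holds for the one-sided uniform error of Liu et al., after adding the $m$ mirrored utilities $-f$.

**Theorem 5.** With $\bar m=\min\{m,K\}$,
$$\frac{\sqrt{K\bar m}}{C\ln(2\bar m)}\le\Pi^{(m)}(n^*)\le50\sqrt{K\bar m}.$$

*Proof.* *Upper bound.* The triangle inequality gives $\mathbb E\|T'\|_\infty\le\mathbb E\sum_j\|Y_j\|_\infty$. Let $\mathbb E_\varepsilon$ denote expectation over the signs, and let $\theta$ index the coordinates. By Jensen's inequality, $\sum_j\|Y_j\|_\infty\le K\,\mathbb E_\varepsilon\|T\|_\infty$. By Cauchy–Schwarz and (4),
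$$\sum_j\|Y_j\|_\infty\le\Big(Km\max_\theta\sum_jY_{j,\theta}^2\Big)^{1/2}\le2\sqrt{Km}\;\mathbb E_\varepsilon\|T\|_\infty.$$
So $\mathbb E\|T'\|_\infty\le2\sqrt{K\bar m}\,\mathbb E\|T\|_\infty$. Lemma 2 bounds the price by $2+48\sqrt{K\bar m}$.

*Lower bound.* Setting surplus coordinates to zero, we may assume $m\le K$. Modify the rare-noise scenario as follows. On a noisy instance, a run returns a uniformly random signed coordinate vector with probability $\gamma=K/(2N)$, and returns $0$ otherwise.

We have $\gamma\le1/2$ and $n_i^*\gamma\in[1/4,1]$. So under $n^*$, a noisy instance produces exactly one nonzero run with probability $n_i^*\gamma(1-\gamma)^{n_i^*-1}\ge1/16$. As in (10),
$$\lim_{\eta\to0}\eta^{-1}\mathbb E\|S(n^*)\|_\infty\ge K/16.$$

Now put all runs on one instance. If it is noisy, each coordinate of $S$ is a sum of independent centered variables bounded by $1$, with total variance $K/(2m)$. Bernstein's inequality and a union bound show that the corresponding limit is at most
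$$C\Big(\sqrt{(K/m)\ln(2m)}+\ln(2m)\Big)\le C\sqrt{K/m}\,\ln(2m).$$
Dividing the two limits proves the claim. ∎

### 4.4 Discussion

Theorem 1 and Corollary 2 show that exact optimality of the even allocation is rare, while approximate optimality is common. Exact optimality fails even for $x^4$. Yet one absolute constant covers all $L^p$ errors with $p\ge2$, as well as losses such as $\cosh x-1$ and $e^{x^2}-1$. The constant from our proof is large and has not been optimized.

For losses that grow more slowly, the choice of allocation changes the order of the price. Absolute error and the Huber loss both have index $\sqrt K$. For absolute error, Theorem 4 lowers the price to order $K^{1/4}$, and no allocation does better. Theorem 5 shows that the allocation with the best bound on the uniform error can have an actual expected uniform error almost $K$ times the smallest possible.

These comparisons are made scenario by scenario. They do not contradict worst-case optimality. If $K$ divides $N$ and utilities lie in $[0,1]$, each per-instance average is dominated in convex order by a Bernoulli variable with mean $u$. The worst scenarios for $n^*$ are then deterministic and $\{0,1\}$-valued. By Theorem 2, $n^*$ is therefore minimax for every convex loss.

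## 5 Examples

Three calculations show how the results apply outside the rare-noise limit.

**A Fixed Fraction of Noisy Instances.** Keep $\eta$ fixed, let noisy runs return $\pm1$ and other runs return $0$, and let $N=K\to\infty$. Every allocation has variance $\eta/N$. By the central limit theorem,
$$\mathbb E|\Delta(n^*)|\sim\sqrt{\frac{2\eta}{\pi N}},\qquad\mathbb E|\Delta(N,0,\dots,0)|\sim\eta\sqrt{\frac2{\pi N}}.$$
Both errors have the usual order $N^{-1/2}$. If a quarter of the instances are noisy, the even allocation is asymptotically worse by a factor of two.

**Complete Reversal.** Suppose that $f(z,v)-u$ has a nonnegative characteristic function $\chi_z$ on every instance. This holds, for example, if it is a difference of two conditionally i.i.d. variables. Then
$$\mathbb E\cos(t\Delta(n))=\prod_i\mathbb E\,\chi_z(t/N)^{n_i},$$
which $n^*$ minimizes, as in (1). For $0<p<2$, the loss $|x|^p$ is a positive multiple of $\int_0^\infty(1-\cos tx)t^{-1-p}dt$. So the even allocation has the *largest* risk of all allocations under each of these losses.

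**Runtimes That Differ Only in Scale.** Suppose the runtime is $a(z)\tau(v)$ with $a,\tau>0$. Let the utility be a bounded nondecreasing function of the runtime, such as the penalized runtime PAR-10. The laws $P_z$ are then stochastically ordered. By Theorem 2, the even allocation is exactly best for every convex loss.

## 6 Conclusion

This paper characterized the losses that admit a universal best allocation, and the distribution families on which the even allocation is best for all convex losses. It also gave matching bounds on the price of the even allocation, and found an allocation whose price has optimal order for $|x|^p$ with $1\le p<2$. The results concern fixed allocations and the sample mean. Open questions include the best constant in Corollary 2(b), the logarithmic gap in Theorem 5, and the price of the even allocation against adaptive competitors under general losses.

## References

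Bäuerle, N. 1997. Inequalities for stochastic models via supermodular orderings. *Stochastic Models* 13.

Bäuerle, N., and Müller, A. 1998. Modeling and comparing dependencies in multivariate risk portfolios. *ASTIN Bulletin* 28.

Berg, C.; Christensen, J. P. R.; and Ressel, P. 1984. *Harmonic Analysis on Semigroups*. Springer.

Birattari, M. 2004. On the estimation of the expected performance of a metaheuristic on a class of instances. Technical report, IRIDIA, Université Libre de Bruxelles.

de la Peña, V. H. 1990. Bounds on the expectation of functions of martingales and sums of positive RVs in terms of norms of sums of independent random variables. *Proc. Amer. Math. Soc.* 108.

Hitczenko, P., and Montgomery-Smith, S. 2001. Measuring the magnitude of sums of independent random variables. *Ann. Probab.* 29.

Hutter, F.; Hoos, H. H.; Leyton-Brown, K.; and Stützle, T. 2009. ParamILS: An automatic algorithm configuration framework. *J. Artif. Intell. Res.* 36.

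Liu, S.; Tang, K.; Lei, Y.; and Yao, X. 2019. On performance estimation in automatic algorithm configuration. arXiv:1911.08200.

López-Ibáñez, M., et al. 2016. The irace package: Iterated racing for automatic algorithm configuration. *Operations Research Perspectives* 3.

Marshall, A. W., and Proschan, F. 1965. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12.

Montgomery-Smith, S. 1990. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

*Rollout reuse and allocation in two-stage LLM agent evaluation.* Preprint, arXiv:2612.33988.

Schede, E., et al. 2022. A survey of methods for automated algorithm configuration. arXiv:2202.01651.

Tong, Y. L. 1989. Inequalities for a class of positively dependent random variables with a common marginal. *Ann. Statist.* 17.

*Variance reduction in LLM evaluation via unbiased adaptive allocation.* Preprint, arXiv:2612.43785.

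Widder, D. V. 1934. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. Amer. Math. Soc.* 40.

Zellner, A. 1986. Bayesian estimation and prediction using asymmetric loss functions. *J. Amer. Statist. Assoc.* 81.
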